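# Detuned Gradient Tracking: Undirected Rates on Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient tracking (GT) for stochastic optimization over a directed network with mixing matrix $W$ and mixing parameter $p$. If $W$ is symmetric and its spectrum stays away from $-1$, GT admits stepsizes of order $p/L$ and amplifies the gradient noise by $p^{-1}$. Without symmetry, the known guarantees degrade to $p^2/L$ and $p^{-3}$. We show that this loss comes from mixing the model and the tracker with the *same* matrix. Mixing the tracker with the slower matrix $\frac12(I+W)$ restores the symmetric rates for every doubly stochastic $W$, in the non-convex, convex and strongly convex cases. The result extends to column-stochastic weights. The change needs no extra communication, memory or tuning. For the tracker matrix $\delta I+(1-\delta)W$ we also prove a strongly convex lower bound that matches every term of our rate, including its dependence on $\delta$.

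## 1 Introduction

In decentralized training, each node holds its own data and exchanges messages only with its neighbors. When the local data distributions differ, decentralized SGD (D-SGD) slows down [8]. Gradient tracking [5, 12] corrects this by gossiping a second variable, the tracker, which estimates the average gradient. Unlike D² [18], it converges for non-symmetric mixing matrices, and it is therefore the usual basis for methods on directed networks.

Its sharpest guarantees, however, need symmetry. For symmetric $W$ and strongly convex objectives, Koloskova, Lin and Stich [7] proved the complexity

$$\tilde O\left(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt{L\mathsf N}\,\sigma}{\mu\sqrt\varepsilon}+\frac{L\mathsf T}{\mu}\right)\tag{1}$$

with noise factor $\mathsf N=1/(pc_W^2)$ and time factor $\mathsf T=1/(pc_W)$. Here $c_W$ measures the distance of the spectrum from $-1$. For non-symmetric doubly stochastic $W$, the worst-case bounds are $\mathsf N=p^{-3}$ and $\mathsf T=p^{-2}$. Alghunaim, Cai and Sayed [1] recently showed that the cubic factor is real: it arises from any eigenvalue that approaches the unit circle away from $1$.

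Two observations in [7] suggest a question. The main obstacle in that analysis is a Jordan block, which appears because the model and the tracker share a mixing matrix. The same paper notes in passing that two different matrices are permissible. *Can it be better to make them differ, even at the price of mixing one variable more slowly?*

It can, by polynomial factors. We give the tracker an additional self-weight $\delta$, leave everything else unchanged, and call the result *detuned* GT. The bound of [7] then holds for all doubly stochastic matrices, with $\delta$ in place of $c_W$. One can always take $\delta=\frac12$.

**Table 1.** Network factors in (1) for doubly stochastic $W$, up to constants.

| Method | Matrices | $\mathsf N$ | $\mathsf T$ | $(\mathsf N,\mathsf T)$ on the directed ring |
|---|---|---|---|---|
| GT [7] | symmetric | $p^{-1}c_W^{-2}$ | $p^{-1}c_W^{-1}$ | not covered |
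| GT [1] | all | $p^{-3}$ | $p^{-2}$ | $(n^3,n^3)$, from the spectral bounds in [1] |
| detuned GT, this work | all | $p^{-1}$ | $p^{-1}$ | $(n,n^2)$ |

**Contributions.**

- We prove rates for detuned GT on every fixed strongly connected network (Theorem 1). The matrix need not be symmetric, diagonalizable, or contractive in one step. For column-stochastic weights with skewness $\kappa_\pi$, the non-convex transient time is $O(n^3\kappa_\pi^6/p^2)$. The bound for Push-DIGing in [10] is $O(n^3\kappa_\pi^{14}/p^6)$.
- For doubly stochastic weights, we show that the strongly convex rate is tight in the worst case, up to an absolute constant (Theorem 2). For standard GT the same lower bound gives $\mathsf N=p^{-3}$ and $\mathsf T=p^{-2}$.
- On the directed ring, no doubly stochastic matrix shared by the two variables matches detuning (Theorem 3). In particular, making both variables lazier does not help.

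## 2 Related Work

**Gradient tracking.** GT was introduced in [5, 12], and its stochastic version was analyzed in [14]. The improved rates for symmetric matrices are due to [7] and, for non-convex problems, also [2]. The work closest to ours is [1]. It writes the disagreement of standard GT as a convolution, computes the noise gain of each complex eigenvalue exactly, and proves lower bounds. It also sharpens the symmetric noise factor to $p^{-1}+c_W^{-3}$.

**Directed networks.** Push-DIGing [12] combines GT with push-sum, and explicit non-convex rates for it appear in [10]. Push-Pull [15, 11] uses one row-stochastic and one column-stochastic matrix.

**Two mixing matrices.** Separate matrices or self-weights for the two variables are not new. They have been used to handle unbalanced graphs [15], to absorb link noise or compression errors [13, 16], and to trade communication against computation [4]. To our knowledge, it has not been observed that the difference between the two matrices improves the network dependence. Transient amplification in other cascaded gradient iterations is studied in [3].

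**Techniques.** We use the regrouping of gradient differences from [7], the descent inequalities of [8], and a small-gain argument in the spirit of [12, 1]. Our noise parameter uses independence across nodes, as the full-spectrum bounds of [17, 1] do.

## 3 Setup

We minimize $f(x)=\frac1n\sum_{i=1}^n f_i(x)$ over $\mathbb R^d$, with $n\ge2$ and $f^\star=\inf f>-\infty$. Node $i$ can query stochastic gradients of $f_i$. For $i\neq j$, the weight $W_{ij}$ can be positive only if $j$ sends to $i$.

### 3.1 Notation

The matrices $X_t,Y_t,Z_t,G_t\in\mathbb R^{n\times d}$ have one row per node. Row $i$ of $X_t$ is the model $x_{i,t}$, and row $i$ of $G_t$ is a stochastic gradient $g_{i,t}$ of $f_i$ at $x_{i,t}$. For a matrix $A$, we write $\|A\|$ for the spectral norm and $|A|$ for the largest Euclidean norm of a column. The cyclic shift matrix is $C$. The notation $O(\cdot)$, $\Omega(\cdot)$ hides only absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

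### 3.2 Algorithm

Fix $\delta\in[0,1)$ and put

$$\beta=1-\delta,\qquad B=\delta I+\beta W.$$

Start from $X_0=Z_0=\mathbf 1x_0^\top$, $v_0=\mathbf 1$ and $Y_0=G_0$, and iterate

$$\begin{aligned}
Z_{t+1}&=W(Z_t-\gamma Y_t),\qquad v_{t+1}=Wv_t,\qquad X_{t+1}=\operatorname{diag}(v_{t+1})^{-1}Z_{t+1},\\
Y_{t+1}&=BY_t+G_{t+1}-G_t .
\end{aligned}\tag{2}$$

If $W$ is doubly stochastic, then $v_t=\mathbf 1$ and $X_t=Z_t$, and $\delta=0$ gives exactly the algorithm of [7, 1]. In general, $\delta=0$ gives a form of Push-DIGing. The number and size of the messages do not depend on $\delta$. We write $\bar x_t=\frac1nZ_t^\top\mathbf 1$.

### 3.3 Assumptions

**Assumption 1 (Mixing matrix).** $W$ is non-negative and primitive, and $\mathbf 1^\top W=\mathbf 1^\top$.

Every strongly connected digraph with self-loops supports such a matrix. By Perron–Frobenius, $W^k$ converges geometrically to $\Pi=\pi\mathbf 1^\top$, where $\pi$ is a positive probability vector. Define

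$$a_k=\sup_{j\ge k}\|W^j-\Pi\|,\qquad b_k=\sup_{j\ge k}|W^j-\Pi|,$$

$$\tau=\sum_{k\ge0}a_k,\qquad \nu=\sum_{k\ge0}b_k^2,\qquad \chi=\sup_{t,i}\frac1{(W^t\mathbf 1)_i}.$$

Thus $\tau\ge1$ is a mixing time, $\nu$ measures how much independent noise gossip retains, and $\chi\ge1$ measures imbalance. With $D=\operatorname{diag}(\pi)$, the customary parameters are

$$p=1-\|D^{-1/2}(W-\Pi)D^{1/2}\|^2,\qquad \kappa_\pi=\max_i\pi_i/\min_i\pi_i .$$

For doubly stochastic $W$, this is $p=1-\|W-\Pi\|^2$ and $\kappa_\pi=1$.

**Table 2.** Upper bounds on the network parameters (see Appendix B.1).

| Network | $\tau$ | $\nu$ | $\chi$ |
|---|---|---|---|
| doubly stochastic, $p>0$ | $2/p$ | $1/p$ | $1$ |
| column-stochastic, $p>0$ | $2\sqrt{\kappa_\pi}/p$ | $\kappa_\pi/p$ | $\kappa_\pi$ |
| directed ring, $W=\frac12(I+C)$ | $n^2/2$ | $n/3$ | $1$ |
| binary de Bruijn graph, uniform weights | $\log_2n$ | $2$ | $1$ |

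**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Noise).** Conditionally on the past, the errors $g_{i,t}-\nabla f_i(x_{i,t})$ are independent across nodes and have mean zero. The average over $i$ of their conditional second moments is at most $\sigma^2$.

**Assumption 4 (Convexity, used only where stated).** Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimizer $x^\star$.

We assume no bound on the heterogeneity. As in [7], it enters only through the initialization, here through $\zeta_0^2=\frac1n\sum_i\|\nabla f_i(x_0)\|^2$.

## 4 Convergence results

Let $F_0=f(x_0)-f^\star$. In the convex cases, let $R_0=\|x_0-x^\star\|$ and $R^2=R_0^2+\zeta_0^2/L^2$. There we measure the error at the models that the nodes hold:

$$\mathrm{err}_t=\frac1n\sum_{i=1}^n\mathbb E f(x_{i,t})-f^\star,\qquad \mathcal E_T=\frac1{S_T}\sum_{t<T}w_t\,\mathrm{err}_t,\qquad S_T=\sum_{t<T}w_t .$$

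The weights always have the form $w_t=\rho^{2t}$ with $\rho\ge1$. By Jensen's inequality, $\mathrm{err}_t$ also bounds the error of the mean model.

### 4.1 Main theorem: convergence on general directed networks

**Theorem 1.** Let Assumptions 1–3 hold, let $0<\delta\le\frac12$, and put $c=\delta/\chi$. In each case below and for each $\varepsilon>0$, there is a constant stepsize $\gamma\le c/(100L\tau)$ for which the stated guarantee holds for all $T\ge T_0$.

**Non-convex:** $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\varepsilon$, with

$$T_0=O\left(\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt\nu\,\sigma}{c\,\varepsilon^{3/2}}+\frac{\tau}{c\,\varepsilon}\Big)LF_0+\frac{\tau\zeta_0^2}{\varepsilon}\right).$$

**Strongly convex:** under Assumption 4 with $\mu>0$, and for $w_t=(1-\gamma\mu/2)^{-t}$, we have $\mathcal E_T\le\varepsilon$, with

$$T_0=O\left(\Big(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt{L\nu}\,\sigma}{\mu c\sqrt\varepsilon}+\frac{L\tau}{\mu c}\Big)\log\Big(2+\frac{\mu R^2}\varepsilon\Big)\right).$$

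**General convex:** under Assumption 4, and for $w_t=1$, we have $\mathcal E_T\le\varepsilon$, with

$$T_0=O\left(\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt{L\nu}\,\sigma}{c\,\varepsilon^{3/2}}+\frac{L\tau}{c\,\varepsilon}\Big)R^2\right).$$

For doubly stochastic $W$, this gives (1) with $\mathsf N=1/(p\delta^2)$ and $\mathsf T=1/(p\delta)$.

### 4.2 Lower bounds

The next result covers standard and detuned GT together.

**Theorem 2.** Let $0<p\le\frac1{500}$, $n\ge13/\sqrt p$, $0<\mu\le L$, $\sigma\ge0$ and $R_0>0$. There are a doubly stochastic $W$ with mixing parameter $p$ and a quadratic problem satisfying Assumptions 2–4, with $R^2\le3R_0^2$, that have the following property.

Run (2) with any $\delta\in[0,1)$ and any constant $\gamma>0$, and put $\bar c=\max\{\delta,p\}$. If $0<\varepsilon\le\mu R_0^2/4$ and $\mathcal E_T\le\varepsilon$ for all $T\ge T_0$, where $T_0$ is a positive integer, then

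$$T_0=\Omega\left(\Big(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt L\,\sigma}{\mu\sqrt p\,\bar c\sqrt\varepsilon}+\frac L{\mu p\bar c}\Big)\log\frac{\mu R_0^2}{\varepsilon}\right).$$

For $p\le\delta\le\frac12$, this matches Theorem 1, including the logarithm. One might still hope to repair standard GT by choosing better weights on the given graph. This already fails on the ring.

**Theorem 3.** Consider the directed ring with self-loops on $n\ge30$ nodes. Take the problem of Theorem 2 with $\sigma=0$, and let $\varepsilon\le\mu R_0^2/4$. For every primitive doubly stochastic $W$ on this graph and every constant stepsize, standard GT ($\delta=0$) requires

$$T_0=\Omega\Big(n^3\,\frac L\mu\log\frac{\mu R_0^2}\varepsilon\Big).$$

Detuned GT with $W=\frac12(I+C)$ and $\delta=\frac12$ achieves $T_0=O\big(n^2\frac L\mu\log\frac{\mu R_0^2}\varepsilon\big)$.

Both lower bounds concern the recursion (2) with a constant stepsize and the error $\mathcal E_T$. They are not oracle lower bounds.

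## 5 Discussion

### 5.1 Parameter $\delta$

In [7], the parameter $c_W$ is a property of the spectrum. Here its role is taken by a number that the user chooses. The product form $1/(pc_W^2)$ is not tight for symmetric GT [1], whereas $1/(p\delta^2)$ is tight for detuned GT.

By Theorem 2, a detuning $\delta\le p$ gives no worst-case gain, and no value of $\delta$ beats $\frac12$ by more than a constant. So $\delta$ does not need to be tuned.

### 5.2 Comparison to prior GT literature

The transient time is the number of iterations after which the mini-batch term dominates. We keep only network parameters and omit logarithms.

In the strongly convex, doubly stochastic case, Theorem 1 with $\delta=\frac12$ gives $n\nu+\tau=O(n/p)$. Standard GT has transient time $n/p^3$ [14, 1].

In the non-convex case, Theorem 1 gives $n^3\chi^4\nu^2+n\chi^2\tau^2=O(n^3\kappa_\pi^6/p^2)$. For Push-DIGing, [10] gives $O(n^3\kappa_\pi^{14}/p^6)$.

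The theorem also covers the de Bruijn matrix, which for $n\ge4$ has $p=0$ and is not diagonalizable.

### 5.3 Comparison to other methods

For doubly stochastic $W$, our strongly convex rate is at least as good as the rates proved under symmetry for D² [19] and for D-SGD with homogeneous data [8].

Larger changes to the algorithm can give other, and sometimes better, bounds. Multi-round gossip with large batches is nearly optimal for non-convex problems [10], and momentum can improve the dependence on $n$ or on $L/\mu$ [6, 9]. These methods add inner loops or state variables, together with parameters to tune. We do not claim to improve on them. Our result is that the basic two-variable recursion need not pay for asymmetry.

## 6 Proof sketch of the main theorem

We prove the central identity here and state the other steps. Their proofs are in Appendix B. In this section $0<\delta\le\frac12$ unless stated otherwise.

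**Key lemma.** Put $G_{-1}=0$. Then $Y_r=\sum_{s\le r}B^{r-s}(G_s-G_{s-1})$ and $Z_t=v_tx_0^\top-\gamma\sum_{r<t}W^{t-r}Y_r$. Collecting the terms that contain the same gradient gives

$$Z_t=v_tx_0^\top-\gamma\sum_{k<t}(M_{k+1}-M_k)\,G_{t-1-k},\qquad M_k=\sum_{j=0}^{k-1}W^{k-j}B^j,\quad M_0=0.\tag{3}$$

For $\delta=0$, the coefficient is $(k+1)W^{k+1}-kW^k$, the matrix estimated in [7]. On an eigenvalue $\lambda$ it equals $\lambda^{k+1}-k(1-\lambda)\lambda^k$. For $\lambda\in[0,1)$, the factor $1-\lambda$ offsets the growth in $k$. For negative or complex $\lambda$ near the unit circle, it does not.

Detuning separates the eigenvalues of $B$ and $W$ by $\delta(1-\lambda)$. This separation is proportional to the factor $1-\lambda$ above, so the two cancel, wherever $\lambda$ lies.

**Lemma 4 (Splitting).** For every $k\ge0$,

$$M_{k+1}-M_k=\frac1\delta\,W\big(W^k-\beta B^k\big).$$

*Proof.* Since $W$ and $B$ commute, $M_{k+1}=WM_k+WB^k$ and also $M_{k+1}=BM_k+W^{k+1}$. Using $I-B=\beta(I-W)$, we obtain

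$$M_{k+1}-M_k=WB^k-(I-W)M_k,\qquad M_{k+1}-M_k=W^{k+1}-\beta(I-W)M_k .$$

Subtract $\beta$ times the first identity from the second. ∎

The response of detuned GT is thus a combination of two ordinary gossip responses. As in Richardson extrapolation, their steady-state biases cancel. This is part (a) of the next lemma. Let

$$H_k=M_{k+1}-M_k-\Pi,\qquad q=1-\frac1{2\tau}.$$

**Lemma 5 (Response bounds).**

(a) $\sum_{k\ge0}H_k=0$.

(b) $\sum_{k\ge m}\|H_k\|\le\frac{2\tau}\delta q^m$ for all $m\ge0$.

(c) $\sum_{k\ge0}|H_k|^2\le4\nu/\delta^2$.

**Average sequence.** Both $W$ and $B$ are column-stochastic. Hence $\mathbf 1^\top Y_t=\mathbf 1^\top G_t$, and

$$\bar x_{t+1}=\bar x_t-\frac\gamma n\sum_ig_{i,t}.\tag{4}$$

Define

$$\psi_t^2=\frac1n\sum_i\mathbb E\|x_{i,t}-\bar x_t\|^2,\qquad \phi_t^2=\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad e_t=\mathbb Ef(\bar x_t)-f^\star,$$

and, in the convex cases, $r_t=\mathbb E\|\bar x_t-x^\star\|^2$. These quantities are finite by induction on $t$.

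**Lemma 6 (Descent, cf. [8]).** If $\gamma\le1/(4L)$, then

$$e_{t+1}\le e_t-\frac\gamma2\phi_t^2+\frac{\gamma L^2}2\psi_t^2+\frac{\gamma^2L\sigma^2}{2n}.\tag{5}$$

Under Assumption 4, also

$$r_{t+1}\le\Big(1-\frac{\gamma\mu}2\Big)r_t-\gamma e_t+3\gamma L\psi_t^2+\frac{\gamma^2\sigma^2}n.\tag{6}$$

**Consensus distance.** Part (a) of Lemma 5 removes the heterogeneity, part (b) controls the feedback through the gradients, and part (c) controls the noise.

**Lemma 7 (Consensus).** Let $\gamma\le c/(100L\tau)$, and let $w_t=\rho^{2t}$ with $1\le\rho\le1+\frac1{4\tau}$. Then

$$L^2\sum_{t<T}w_t\psi_t^2\le\frac1{80}\sum_{t<T}w_t\phi_t^2+\frac{\tau\zeta_0^2}{100}+\frac{31\gamma^2L^2\nu\sigma^2}{c^2}S_T.$$

Theorem 1 follows by summing Lemma 6 over $t$ and inserting Lemma 7.

## 7 A worked example

For an eigenvalue $\lambda\ne1$, the noise gain $\sum_k|H_k(\lambda)|^2$ can be computed exactly. For $\delta=0$ it is $2|\lambda|^2|1-\lambda|^2/(1-|\lambda|^2)^3$ [1, Lemma 4]. For $\delta>0$, put $\lambda'=\delta+\beta\lambda$. Summing the geometric series from Lemma 4 gives

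$$\frac{|\lambda|^2}{\delta^2}\left(\frac1{1-|\lambda|^2}+\frac{\beta^2}{1-|\lambda'|^2}-2\beta\operatorname{Re}\frac1{1-\lambda\overline{\lambda'}}\right).$$

The slowest mode of the directed ring with $100$ nodes has $\lambda=\frac12(1+e^{2\pi\mathrm i/100})$. Its gain is about $2.05\cdot10^6$ for standard GT and about $5.4\cdot10^3$ for $\delta=\frac12$.

## 8 Conclusion

The extra powers of $1/p$ that GT pays on directed networks come from a resonance between its two gossip processes. A constant extra self-weight on the tracker removes them, and the resulting strongly convex rate is tight in the doubly stochastic case. Lemma 4 needs a fixed matrix, so our results do not cover time-varying networks. We also do not know whether the dependence on $\chi$ is tight.

## Appendix A. Proofs of Theorems 2 and 3: lower bounds

### A.1 The quadratic problem

On $\mathbb R^2$, let

$$f_i(x)=\frac\mu2x_{[1]}^2+\frac L2x_{[2]}^2+o_i\,x_{[2]},\qquad o_i=LR_0\Big(\mathbb 1\{i=1\}-\frac1n\Big),\qquad x_0=(R_0,0).$$

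Add independent $\mathcal N(0,\sigma^2)$ noise to the second coordinate of each gradient. Since $\sum_io_i=0$, we have $x^\star=0$. Also $\zeta_0^2\le2L^2R_0^2$, so $R^2\le3R_0^2$.

All matrices used below are circulant and doubly stochastic. The first coordinate then equals $(1-\gamma\mu)^tR_0$ at every node. Let $\hat x_{j,t}$, for $0\le j<n$, be the unitary Fourier coefficients of the vector of second coordinates. Then

$$\mathrm{err}_t=\frac\mu2R_0^2(1-\gamma\mu)^{2t}+\frac L{2n}\sum_j\mathbb E|\hat x_{j,t}|^2.\tag{7}$$

If $\gamma\mu\le\frac12$, then $(1-\gamma\mu)^{2t}\ge e^{-4\gamma\mu t}$. In that case $\mathcal E_{T_0}\le\varepsilon$ forces

$$T_0\ge\frac1{4\gamma\mu}\log\frac{\mu R_0^2}{2\varepsilon}.\tag{8}$$

It remains to bound $\gamma$ from above. Put $\eta=\gamma L$. Fix a mode $j\neq0$ with eigenvalue $\lambda\notin\{0,1\}$, and let $\lambda'=\delta+\beta\lambda$. Let $\hat\xi_t$ be the noise in this mode, and let $z$ act as the forward time shift. Eliminating the tracker from (2) gives

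$$P(z)\,\hat x=-\gamma\lambda(z-1)\,\hat\xi,\qquad P(z)=(z-\lambda)(z-\lambda')+\eta\lambda(z-1).\tag{9}$$

We have $\hat x_0=0$ and $\mathbb E\hat x_1=-\gamma\lambda\hat o_j\ne0$. If $z_1,z_2$ are the roots of $P$, then

$$\mathbb E\hat x_{t+1}-z_2\,\mathbb E\hat x_t=z_1^t\,\mathbb E\hat x_1 .$$

So $|z_1|>1$ implies $\mathrm{err}_t+\mathrm{err}_{t+1}\to\infty$. Since the weights are geometric, this implies $\mathcal E_T\to\infty$. Therefore, *if $\mathcal E_T$ is bounded, both roots of $P$ lie in the closed unit disc.*

### A.2 A necessary condition for stability

**Lemma 8.** Let $\delta\in[0,1)$, $\eta>0$, and $\lambda=re^{\mathrm i\vartheta}$ with $\frac12\le r<1$ and $0<\vartheta\le\frac\pi2$. Put

$$m=1-r,\qquad k=1-\cos\vartheta,\qquad g=m+\delta k,$$

and assume $3m^2\le k$. If both roots of $P$ lie in the closed unit disc, then

$$\eta\le12g\Big(\delta+6g+\frac m{\sin\vartheta}\Big).$$

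*Proof.* Put $h=\eta r$ and $\Delta=|1-\lambda|^2=m^2+2rk\le3k$.

*Step 1: a rough bound.* We have $P(1)=\beta(1-\lambda)^2\neq0$. Every $z\ne1$ in the closed unit disc satisfies $\operatorname{Re}\frac1{1-z}\ge\frac12$. Hence

$$\beta\le\beta\operatorname{Re}\frac{P'(1)}{P(1)}=(1+\beta)\operatorname{Re}\frac1{1-\lambda}+\eta\operatorname{Re}\frac\lambda{(1-\lambda)^2}.$$

Direct computation gives

$$\operatorname{Re}\frac1{1-\lambda}=\frac12+\frac{1-r^2}{2\Delta},\qquad \operatorname{Re}\frac\lambda{(1-\lambda)^2}=\frac{r\,(m^2-(1+r^2)k)}{\Delta^2}\le-\frac r{2\Delta}.$$

The last inequality uses $1+r^2\ge2r$ and $3m^2\le k\le2rk$. Rearranging,

$$h\le\delta\Delta+(1+\beta)(1-r^2)\le3\delta k+4m\le4g.$$

*Step 2: refinement.* Put $\ell=\sin\vartheta$ and $y=\delta m+h$. Substituting $z=e^{\mathrm i\vartheta}(1-s)$ gives $e^{-2\mathrm i\vartheta}P(z)=s^2-As+Q$, where

$$A=(1+\beta)m+h+\delta(k+\mathrm i\ell),\qquad Q=\beta m^2+y(k+\mathrm i\ell).$$

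Write $A=A_1+\mathrm iA_2$ and $Q=Q_1+\mathrm iQ_2$. The roots $s_j=\alpha_j+\mathrm i\alpha_j'$ satisfy $|1-s_j|\le1$, so $\alpha_j\ge0$. Expanding $A=s_1+s_2$ and $Q=s_1s_2$ gives the Routh–Hurwitz identity

$$A_1^2Q_1+A_1A_2Q_2-Q_2^2=\alpha_1\alpha_2\big(A_1^2+(\alpha_1'-\alpha_2')^2\big)\ge0.$$

By Step 1, $0<A_1\le6g$. Moreover $A_2=\delta\ell$ and $Q_2=y\ell$. Since $k\le\ell^2$, we have $0<Q_1\le m^2+y\ell^2$. Dividing by $\ell^2$,

$$y^2\le(6g\delta+36g^2)\,y+(6gm/\ell)^2.$$

Thus $y\le6g(\delta+6g+m/\ell)$. The claim follows from $\eta\le2h\le2y$. ∎

### A.3 Proof of Theorem 2

Let $r=\sqrt{1-p}$ and $W=rC+\frac{1-r}n\mathbf 1\mathbf 1^\top$. This matrix is normal, with non-trivial eigenvalues $re^{2\pi\mathrm ij/n}$, so its mixing parameter is $p$.

*Stepsize.* Since $2\pi/n\le\frac12\sqrt p$, some eigenvalue has an argument

$$\vartheta\in\Big[\tfrac12\sqrt{p/\bar c},\ \sqrt{p/\bar c}\Big]\subset(0,1].$$

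For this eigenvalue, $m\le p$ and $k\ge\vartheta^2/3\ge p/12\ge3m^2$, so Lemma 8 applies. Further,

$$g\le p+\frac{\delta\vartheta^2}2\le\frac32p,\qquad \frac m{\sin\vartheta}\le3\sqrt{p\bar c}\le3\bar c .$$

The lemma gives

$$\gamma L=\eta\le234\,p\bar c.\tag{10}$$

In particular $\gamma\mu\le\eta\le\frac12$, so (8) holds.

*Noise.* The mode $j=0$ follows $\hat x_{t+1}=(1-\eta)\hat x_t-\gamma\hat\xi_t$. Its limiting variance is at least $\gamma^2\sigma^2/(2\eta)$.

For $j\ne0$, by (9) and Parseval's identity, the variance increases to

$$\frac{\gamma^2\sigma^2r^2}{2\pi}\int_0^{2\pi}\frac{|e^{\mathrm i\varphi}-1|^2}{|P(e^{\mathrm i\varphi})|^2}\,d\varphi .$$

If $\sigma>0$ and $P$ has a root on the unit circle, both the limit and the integral are infinite.

At least $n/3$ modes have $\operatorname{Re}\lambda\le0$. Fix one, and let $z=e^{\mathrm i\varphi}$ with $|\varphi-\arg\lambda|\le p$. Then

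$$|z-\lambda|\le2p,\qquad |z-\lambda'|\le2p+2\delta\le4\bar c,\qquad 1\le|z-1|\le2 .$$

By (10), $|P(z)|\le476\,p\bar c$ on this arc, which has length $2p$. So each such mode has limiting variance $\Omega(\gamma^2\sigma^2/(p\bar c^2))$. Letting $T\to\infty$ and using (7),

$$\varepsilon=\Omega\Big(\frac{\gamma\sigma^2}n+\frac{\gamma^2L\sigma^2}{p\bar c^2}\Big).$$

Together with (10), this gives

$$\frac1\gamma=\Omega\Big(\frac{\sigma^2}{n\varepsilon}+\frac{\sqrt L\,\sigma}{\sqrt p\,\bar c\sqrt\varepsilon}+\frac L{p\bar c}\Big).$$

Inserting this in (8) proves the theorem. ∎

### A.4 Proof of Theorem 3

On the directed ring, the row and column sums force all edge weights to be equal. So $W=(1-a)I+aC$, and primitivity gives $0<a<1$.

Let $\theta=2\pi/n\le0.21$, and consider the eigenvalue $\lambda=1-a+ae^{\mathrm i\theta}=re^{\mathrm i\vartheta}$. Then $0<\vartheta<\theta$, and

$$m\le1-r^2=2a(1-a)(1-\cos\theta)\le a\theta^2,\qquad \sin\vartheta\ge a\sin\theta\ge\tfrac23a\theta .$$

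Hence $k\ge\frac12\sin^2\vartheta\ge\frac29a^2\theta^2\ge3m^2$. Lemma 8 with $\delta=0$ gives

$$\gamma L\le12\theta^2\big(6\theta^2+\tfrac32\theta\big)\le34\,\theta^3\le\tfrac12 .$$

The lower bound follows from (8). The upper bound follows from Theorem 1 and Table 2. ∎

## Appendix B. Proof of Theorem 1: upper bounds

### B.1 Useful inequalities

**Lemma 9.** We have $a_k\le\sqrt n\,b_k$ and $\tau\le2n\nu$. For all $m\ge0$,

$$\sum_{k\ge m}a_k\le\tau(1-1/\tau)^m .$$

*Proof.* The first claim follows from $\|A\|\le\|A\|_F\le\sqrt n\,|A|$.

Since $(W^j-\Pi)(W^k-\Pi)=W^{j+k}-\Pi$, we have $a_{j+k}\le a_ja_k$. As $a_k$ is non-increasing,

$$\tau\le2\sum_ka_{2k}\le2\sum_ka_k^2\le2n\nu .$$

Finally, the tail $A_m=\sum_{k\ge m}a_k$ satisfies $A_m\le a_m\tau$. So $A_{m+1}=A_m-a_m\le(1-1/\tau)A_m$. ∎

**The entries of Table 2.** Conjugating by $D^{1/2}$ gives $b_k\le a_k\le\sqrt{\kappa_\pi}(1-p)^{k/2}$. Entrywise, $W^t\mathbf 1\ge W^t\pi/\max_i\pi_i=\pi/\max_i\pi_i$, so $\chi\le\kappa_\pi$. This proves the first two rows.

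The ring matrix is circulant, and its eigenvalues have moduli $|\cos(\pi j/n)|$. So $p=\sin^2(\pi/n)\ge4/n^2$, and

$$\nu=\frac1n\sum_{j=1}^{n-1}\frac1{\sin^2(\pi j/n)}=\frac{n^2-1}{3n}.$$

For the de Bruijn graph and $k\le\log_2n$, each column of $W^k$ is uniform on $2^k$ nodes. So $a_k\le1$ and $b_k^2\le2^{-k}$, and both vanish from $k=\log_2n$ on.

**Proof of Lemma 5.** Let $N_k$ count the successes in the first $k$ of a sequence of independent trials with success probability $\beta$. Then $B^k=\mathbb E\,W^{N_k}$. With $U_j=W^{j+1}-\Pi$, Lemma 4 reads

$$\delta H_k=U_k-\beta\,\mathbb E\,U_{N_k}.$$

From time $m$ on, the process $N_k$ spends an expected time $1/\beta$ at each level $j\ge N_m$. So every absolutely summable sequence $(V_j)$ satisfies

$$\beta\sum_{k\ge m}\mathbb E\,V_{N_k}=\mathbb E\sum_{j\ge N_m}V_j.\tag{11}$$

For (a), take $V_j=U_j$ and $m=0$.

For (b), use $\|U_j\|\le a_j$, take $V_j=a_j$, and apply Lemma 9:

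$$\delta\sum_{k\ge m}\|H_k\|\le\tau(1-1/\tau)^m+\tau\,\mathbb E(1-1/\tau)^{N_m}=\tau(1-1/\tau)^m+\tau(1-\beta/\tau)^m .$$

This is at most $2\tau q^m$, because $\beta\ge\frac12$.

For (c), use $|U_j|\le b_j$, the inequalities of Minkowski and Jensen, and (11) with $V_j=b_j^2$:

$$\delta\Big(\sum_k|H_k|^2\Big)^{1/2}\le\sqrt\nu+\beta\Big(\sum_k\mathbb E\,b_{N_k}^2\Big)^{1/2}=(1+\sqrt\beta)\sqrt\nu\le2\sqrt\nu .\qquad∎$$

**Proof of Lemma 6.** Let $\bar g=\frac1n\sum_i\nabla f_i(x_{i,t})$. By smoothness, $\mathbb E\|\bar g-\nabla f(\bar x_t)\|^2\le L^2\psi_t^2$. By Assumption 3, the averaged stochastic gradient in (4) has conditional mean $\bar g$ and variance at most $\sigma^2/n$. Hence

$$e_{t+1}\le e_t-\gamma\,\mathbb E\langle\nabla f(\bar x_t),\bar g\rangle+\frac{\gamma^2L}2\Big(\mathbb E\|\bar g\|^2+\frac{\sigma^2}n\Big).$$

The identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $\gamma L\le1$ give (5).

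For (6), apply smoothness between $x_{i,t}$ and $\bar x_t$, and strong convexity between $x_{i,t}$ and $x^\star$:

$$\begin{aligned}\langle\nabla f_i(x_{i,t}),\bar x_t-x^\star\rangle&\ge f_i(\bar x_t)-f_i(x^\star)+\frac\mu2\|x_{i,t}-x^\star\|^2-\frac L2\|x_{i,t}-\bar x_t\|^2\\&\ge f_i(\bar x_t)-f_i(x^\star)+\frac\mu4\|\bar x_t-x^\star\|^2-L\|x_{i,t}-\bar x_t\|^2.\end{aligned}$$

Since $\phi_t^2\le2Le_t$, we also have $\mathbb E\|\bar g\|^2\le4Le_t+2L^2\psi_t^2$. Insert both bounds in

$$r_{t+1}\le r_t-2\gamma\,\mathbb E\langle\bar g,\bar x_t-x^\star\rangle+\gamma^2\,\mathbb E\|\bar g\|^2+\frac{\gamma^2\sigma^2}n,$$

and use $\gamma L\le\frac14$. ∎

### B.2 Consensus distance

**Proof of Lemma 7.** For a random matrix $V$, let $\|V\|_*=(\frac1n\mathbb E\|V\|_F^2)^{1/2}$. Put

$$h_k=\|H_k\|,\qquad \bar h_m=\sum_{k\ge m}h_k,\qquad u_t=\phi_t+L\psi_t,\qquad \alpha=\frac{\gamma L\tau}c\le\frac1{100}.$$

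By (4), the triangle inequality and the orthogonality of martingale differences,

$$\big(\mathbb E\|\bar x_t-\bar x_s\|^2\big)^{1/2}\le\gamma\sum_{r=s}^{t-1}u_r+\gamma\sigma\sqrt{\frac{t-s}n}\qquad(0\le s\le t).\tag{12}$$

Equation (4) also gives $-\gamma\Pi\sum_{s<t}G_s=\Pi\mathbf 1(\bar x_t-x_0)^\top$. Since $v_t=W^t\mathbf 1$, equation (3) becomes

$$\operatorname{diag}(v_t)\big(X_t-\mathbf 1\bar x_t^\top\big)=-(W^t-\Pi)\mathbf 1(\bar x_t-x_0)^\top-\gamma\sum_{k<t}H_kG_{t-1-k}.\tag{13}$$

Split $G_s=\Gamma_s+\Lambda_s+\Xi_s$. Row $i$ of $\Gamma_s$ is $\nabla f_i(\bar x_s)$, row $i$ of $\Lambda_s$ is $\nabla f_i(x_{i,s})-\nabla f_i(\bar x_s)$, and $\Xi_s$ is the noise. We bound the four resulting terms of (13).

*Push-sum term.* By Lemma 9 and monotonicity, $a_t\sqrt{t/n}\le b_t\sqrt t\le\sqrt\nu$, and $a_t\le a_m$ for $m<t$. So (12) gives

$$\big\|(W^t-\Pi)\mathbf 1(\bar x_t-x_0)^\top\big\|_*\le\gamma\sum_{m<t}a_mu_{t-1-m}+\gamma\sigma\sqrt\nu .$$

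*Noise term.* The rows of the matrices $\Xi_s$ are orthogonal in $L^2$, across both nodes and times. By Lemma 5(c),

$$\Big\|\sum_{k<t}H_k\Xi_{t-1-k}\Big\|_*\le\sigma\Big(\sum_k|H_k|^2\Big)^{1/2}\le\frac{2\sigma\sqrt\nu}\delta .$$

*Disagreement term.* Since $\|\Lambda_s\|_*\le L\psi_s\le u_s$,

$$\Big\|\sum_{k<t}H_k\Lambda_{t-1-k}\Big\|_*\le\sum_{m<t}h_mu_{t-1-m}.$$

*Heterogeneity term.* By Lemma 5(a),

$$\sum_{k<t}H_k\Gamma_{t-1-k}=\sum_{k\ge0}H_k\big(\Gamma_{\max\{t-1-k,0\}}-\Gamma_t\big)-\sum_{k\ge t}H_k\Gamma_0 .$$

By smoothness and (12), the $\|\cdot\|_*$ norm of this expression is at most

$$\gamma L\sum_{m<t}\bar h_mu_{t-1-m}+\frac{\gamma L\sigma}{\sqrt n}\sum_kh_k\sqrt{k+1}+\bar h_t\zeta_0 .$$

We have $\sum_k(k+1)h_k=\sum_m\bar h_m$. Cauchy–Schwarz, Lemma 5(b) and $\tau\le2n\nu$ therefore give

$$\sum_kh_k\sqrt{k+1}\le\Big(\bar h_0\sum_m\bar h_m\Big)^{1/2}\le\frac{2\tau}\delta\sqrt{2\tau}\le\frac{4\tau\sqrt{n\nu}}\delta .$$

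*Combining the terms.* We have $\|\operatorname{diag}(v_t)^{-1}\|\le\chi$ and $\delta+2+4\gamma L\tau\le3$. So (13) yields

$$L\psi_t\le\sum_{m<t}K_mu_{t-1-m}+2\alpha q^t\zeta_0+\frac{3\gamma L\sigma\sqrt\nu}c,\qquad K_m=\chi\gamma L\,(a_m+h_m+\gamma L\bar h_m).\tag{14}$$

By Lemmas 9 and 5(b),

$$\sum_{m\ge j}K_m\le\alpha(\delta+2+4\gamma L\tau)\,q^j\le3\alpha q^j .$$

Since $\rho q\le1-\frac1{4\tau}$, we have $\sum_j(\rho q)^j\le4\tau$. Writing $\rho^{m+1}=1+(\rho-1)\sum_{j\le m}\rho^j$, we obtain

$$\sum_mK_m\rho^{m+1}\le3\alpha\Big(1+(\rho-1)\sum_j(\rho q)^j\Big)\le6\alpha .$$

Let $\|u\|_w^2=\sum_{t<T}w_tu_t^2$. Multiply (14) by $\rho^t$ and take the Euclidean norm over $t<T$. Young's convolution inequality gives

$$L\|\psi\|_w\le6\alpha\big(\|\phi\|_w+L\|\psi\|_w\big)+4\alpha\sqrt\tau\,\zeta_0+\frac{3\gamma L\sigma\sqrt{\nu S_T}}c .$$

Move the $\psi$ term to the left, use $\alpha\le0.01$, and square:

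$$L^2\|\psi\|_w^2\le\frac3{0.94^2}\Big(0.0036\,\|\phi\|_w^2+0.0016\,\tau\zeta_0^2+\frac{9\gamma^2L^2\nu\sigma^2}{c^2}S_T\Big).$$

Since $3/0.94^2<3.4$, the lemma follows. ∎

### B.3 Convex cases

In the general convex case, set $\mu=0$. Take $w_t=(1-\gamma\mu/2)^{-t}$. Then $\rho\le1+\gamma\mu\le1+\frac1{4\tau}$, so Lemma 7 applies.

Multiply (6) by $w_t/\gamma$ and sum over $t<T$. The $r_t$ terms telescope, which gives

$$\sum_{t<T}w_te_t\le\frac{R_0^2}\gamma+3L\|\psi\|_w^2+\frac{\gamma\sigma^2}nS_T .$$

By Lemma 7 and $\phi_t^2\le2Le_t$,

$$L\|\psi\|_w^2\le\frac1{40}\sum_{t<T}w_te_t+\frac{\tau\zeta_0^2}{100L}+\frac{31\gamma^2L\nu\sigma^2}{c^2}S_T .$$

Since $3/40<1$, these two inequalities bound both left-hand sides. Next, smoothness gives

$$f(x_{i,t})\le f(\bar x_t)+\frac1{2L}\|\nabla f(\bar x_t)\|^2+L\|x_{i,t}-\bar x_t\|^2,$$

so $\mathrm{err}_t\le2e_t+L\psi_t^2$. Using $\tau\le1/(\gamma L)$, we conclude that

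$$\mathcal E_T=O\Big(\frac{R^2}{\gamma S_T}+\frac{\gamma\sigma^2}n+\frac{\gamma^2L\nu\sigma^2}{c^2}\Big).$$

Let $\gamma$ be a small absolute constant times

$$\min\Big\{\frac c{L\tau},\ \frac{n\varepsilon}{\sigma^2},\ \frac{c\sqrt\varepsilon}{\sigma\sqrt{L\nu}}\Big\}.$$

Then the last two terms contribute at most $\varepsilon/2$, for every $T$. The first term decreases in $T$.

- If $\mu=0$, then $S_T=T$, and $T_0=O(R^2/(\gamma\varepsilon))$ suffices.
- If $\mu>0$, then $\gamma S_T\ge(e^{\gamma\mu T/2}-1)/\mu$, and $T_0=O\big(\frac1{\gamma\mu}\log(2+\mu R^2/\varepsilon)\big)$ suffices.

Substituting $\gamma$ gives the two convex bounds.

### B.4 Non-convex case

Sum (5) over $t<T$ and apply Lemma 7 with $\rho=1$:

$$\frac{79}{80}\cdot\frac1T\sum_{t<T}\phi_t^2\le\frac{2F_0}{\gamma T}+\frac{\tau\zeta_0^2}{100T}+\frac{\gamma L\sigma^2}n+\frac{31\gamma^2L^2\nu\sigma^2}{c^2}.$$

Let $\gamma$ be a small absolute constant times

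$$\frac1L\min\Big\{\frac c\tau,\ \frac{n\varepsilon}{\sigma^2},\ \frac{c\sqrt\varepsilon}{\sigma\sqrt\nu}\Big\}.$$

The last two terms are then at most $\varepsilon/2$ in total. The first two are at most $\varepsilon/4$ in total for all $T\ge T_0=O\big(F_0/(\gamma\varepsilon)+\tau\zeta_0^2/\varepsilon\big)$. This completes the proof of Theorem 1. ∎
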